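# One-Attribute Match Processes With Distinct Candidates: A Proof by a Single Interchange

Claude

*Autonomous unpublished manuscript*

We consider $N$ waiting candidates with distinct attributes, each of whom must receive one of $M \geq N$ independent, identically distributed offers that arrive one at a time. A match pays $R$, a mismatch pays $r$, where $0 \leq r \leq R$, and the discount factor is $0 \leq \alpha \leq 1$. David and Yechiali proved that it is optimal to take every match, and to let the rarest waiting candidate decide myopically on any other offer whenever rejection is feasible. We give a short, self-contained proof of this theorem. Once rejections are ranked among the candidates as dummies of index zero, one interchange settles both whether to reject an offer and who should receive it.

---

In a one-attribute sequential assignment match process, a fixed group of candidates faces a stream of offers. The attributes of the candidates are known from the start, and that of an offer is seen when it arrives. The offer must then be given to a waiting candidate or discarded. An assignment pays more when the two attributes agree, but waiting for agreement is costly because rewards are discounted and offers run out. The model comes from organ transplantation, where the attribute stands for tissue type.

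David and Yechiali (1995, Theorem 2) found the optimal policy for distinct candidates. Their proof first shows that matches should be taken, solves the stopping problem of a single candidate, and establishes a subadditivity property of the value function. It then runs a joint induction on the theorem and on the monotonicity of the value in the attribute frequencies. One half of that induction differentiates the optimality equations, and the other estimates the marginal value of the rarest candidate. David (1995) treated renewal arrivals and general discount functions by continuous-time dynamic programming. Related models with multiplicative rewards go back to Derman, Lieberman and Ross (1972); see also Righter (1987).

The proof given here uses no optimality equations, single-candidate solution, subadditivity or monotonicity of the value. Its main observation is that the rejection threshold and the preference for rare attributes form a single priority rule. That rule is verified by swapping the offers received by two candidates.

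The tools are standard. Dummy candidates are a familiar device, and David and Yechiali mention them when counting policies. Interchange arguments are common in stochastic scheduling (see Ross 1983), and the first case of our interchange is a form of David and Yechiali's Lemma 1. The telescoping sum in the second case is the one behind the monotone case of optimal stopping (Chow and Robbins 1961). To our knowledge, the reduction of the whole theorem to one interchange is new.

Section 1 contains the theorem and its complete proof. Section 2 adds comments on the infinite horizon, monotonicity and the need for distinct candidates. Section 3 notes that the same proof allows candidate-dependent rewards, provided that no mismatch pays more than any match.

## 1. THE CASE $M \geq N$ WITH DISTINCT CANDIDATES

The offers $X_0, \ldots, X_{M-1}$ are independent copies of a discrete random variable $X$. Candidates $1, \ldots, N$ have attributes $a_1, \ldots, a_N$ with frequencies $f_k = P(X = a_k)$, and are numbered so that $f_1 \leq \cdots \leq f_N$. Assigning an offer $x$ to candidate $k$ pays

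$$\rho_k(x) = \begin{cases} R & \text{if } x = a_k \quad (x \text{ matches } k), \\ r & \text{otherwise,} \end{cases}$$

and a rejection pays nothing. A reward at time $t$ is multiplied by $\alpha^t$, with $\alpha^0 = 1$. A policy, possibly randomized, decides on $X_t$ knowing $X_0, \ldots, X_t$, and must give each candidate exactly one offer. It is optimal if it maximizes the expected total discounted reward. Write

$$\xi_k = E\rho_k(X) = f_k R + (1 - f_k) r.$$

**Theorem 1.** (David and Yechiali). *Let $M \geq N$, $0 \leq r \leq R$ and $0 \leq \alpha \leq 1$, and let $a_1, \ldots, a_N$ be distinct. The following policy is optimal. If the offer matches a waiting candidate, assign it to that candidate. Otherwise, let $k$ be the rarest (lowest-numbered) waiting candidate. Reject the offer if $\alpha\xi_k \geq r$ and the remaining offers, including the present one, outnumber the waiting candidates. If either condition fails, assign it to $k$.*

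**Proof.** Every policy rejects exactly $M - N$ offers. Regard these as assigned to $M - N$ *dummy* candidates, who match no offer and have $\rho_k \equiv 0$. Let $r_k$ be the mismatch reward of candidate $k$, so that $r_k = r$ for a real candidate and $r_k = 0$ for a dummy. Define the *index*

$$c_k = \alpha E\rho_k(X) - r_k .$$

It equals $\alpha\xi_k - r$ for a real candidate and $0$ for a dummy. List the real candidates in the order $1, \ldots, N$, and insert the dummies after those with $c_k < 0$ and before those with $c_k \geq 0$. The index is nondecreasing along this list, and the policy in the theorem reads as follows.

**List Rule.** *Give the offer to the waiting candidate that it matches. If there is none, give it to the first waiting candidate on the list.*

We show by induction on $m$ that this rule is optimal for any $m$ of the candidates, real or dummy, facing $m$ offers. For $m = 1$ there is no choice. Let $m \geq 2$ and condition on $X_0 = x$. By the induction hypothesis, the rule is an optimal continuation after any first decision. Let $i$ be the candidate that the rule selects for $x$, let $j$ be any other, and let $\pi$ be the policy that gives $x$ to $j$ and then follows the rule. It suffices to find a policy that gives $x$ to $i$ and is at least as good as $\pi$.

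Let $\tau \in \{1, \ldots, m-1\}$ be the time at which $\pi$ serves $i$. Let $\pi'$ give $X_0$ to $i$, give $X_\tau$ to $j$, and assign every other offer as $\pi$ does. This is a legitimate policy, because the decisions of $\pi$ can be computed from the offers seen so far. With $g = \rho_i - \rho_j$, the reward of $\pi'$ minus that of $\pi$ is

$$D = g(X_0) - \alpha^\tau g(X_\tau).$$

We check that $ED \geq 0$.

*Case 1: $x$ matches $i$.* By distinctness $x$ does not match $j$, so $g(x) = R - r_j$. This number is nonnegative and is the largest value of $g$. Hence $D \geq 0$.

*Case 2: $x$ matches none of the $m$ candidates.* Then $i$ is the first of them on the list. For $0 < t < \tau$, the rule passes over $i$ and gives $X_t$ to a candidate other than $i$ and $j$. So $X_t$ matches that candidate and, by distinctness, matches neither $i$ nor $j$. Thus $g(X_t) = r_i - r_j$ for all $0 \leq t < \tau$, and

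$$D = \sum_{t=0}^{\tau-1} \alpha^t \bigl[g(X_t) - \alpha g(X_{t+1})\bigr] = \sum_{t=0}^{m-2} \alpha^t\, \mathbf{1}\{\tau > t\} \bigl[r_i - r_j - \alpha g(X_{t+1})\bigr].$$

The last bracket has mean $c_j - c_i \geq 0$. It is independent of the event $\{\tau > t\}$, which is determined by $X_0, \ldots, X_t$. Therefore

$$ED = (c_j - c_i) \sum_{t=0}^{m-2} \alpha^t P(\tau > t) \geq 0. \qquad ∎$$

In words, $c_k$ is the expected gain to candidate $k$ from declining a mismatch and taking the next offer instead. A mismatch goes to whoever gains least by waiting, and a dummy gains exactly zero.

## 2. A LIMITING CASE AND FURTHER COMMENTS

Nothing in this section or the next is needed for Theorem 1.

### 2.1. The Case $M = \infty$

With an infinite stream, the offers always outnumber the candidates.

**Proposition 1.** *Let the candidates be distinct, with $f_1 > 0$. Then the policy of Theorem 1 is also optimal for $M = \infty$.*

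**Proof.** Every $a_k$ eventually appears with probability one, so the policy serves all candidates. If $\alpha = 1$, it rejects all mismatches and earns the largest possible total, $NR$.

Let $\alpha < 1$ and fix a finite $M > N$. Under any policy, the discounted rewards from time $M - N$ onward total between $0$ and $\varepsilon = NR\alpha^{M-N}$. Any infinite-horizon policy can be followed for the first $M - N$ offers and then completed to an $M$-offer policy, at a loss of at most $\varepsilon$. The infinite-horizon and $M$-offer versions of our policy agree on those first offers, so their values differ by at most $\varepsilon$. By Theorem 1, our policy is within $2\varepsilon$ of optimal. Now let $M \to \infty$. ∎

### 2.2. Monotonicity

For distinct candidates, the monotonicity property that David and Yechiali prove together with their main theorem follows by thinning.

**Proposition 2.** *Consider two problems, each with distinct candidates, that have the same finite $M$ and the same $N$, $R$, $r$ and $\alpha$. If their frequencies satisfy $f_k \leq f'_k$ for all $k$, then the optimal value of the first is at most that of the second.*

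**Proof.** In the second problem, whenever an offer has the attribute of candidate $k$, label it $k$ with probability $f_k/f'_k$, independently of everything else. Pretend that an offer matches $k$ only if it is labeled $k$. The pretended matches are distributed as the matches of the first problem, so its optimal policy can be applied to them. Each actual reward is at least the pretended one. ∎

### 2.3. The Need for Distinct Candidates

David and Yechiali show by an example with $M > N$ that distinctness cannot be dropped from their main theorem. It is needed for $M = N$ as well, although their Section 2.1 states that case for arbitrary candidates.

**Example.** Let $M = N = 3$, $\alpha = R = 1$ and $r = 0$. Let the attributes be $a, b, b$, with $P(X = a) = 1/4$ and $P(X = b) = 1/3$, and suppose that the first offer matches nobody. Giving it to the rarest candidate leaves $b, b$, with value $2/3$. Giving it to one of the others leaves $a, b$, with the larger value

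$$\tfrac14\left(1 + \tfrac13\right) + \tfrac13\left(1 + \tfrac14\right) + \tfrac{5}{12}\cdot\tfrac13 = \tfrac89 .$$

## 3. THE CASE WHERE REWARDS DEPEND ON THE CANDIDATE

Suppose now that real candidate $k$ earns $R_k$ from a match and $r_k$ from a mismatch. Its index becomes

$$c_k = \alpha\bigl[f_k R_k + (1 - f_k) r_k\bigr] - r_k,$$

and the dummies keep index zero.

**Proposition 3.** *Let $N \leq M < \infty$ and $0 \leq \alpha \leq 1$. Let the candidates be distinct, and suppose that $0 \leq r_j \leq R_i$ for all $1 \leq i, j \leq N$. Then the List Rule is optimal for any listing of the real and dummy candidates by nondecreasing index.*

**Proof.** Repeat the induction of Section 1. In Case 1, $g(x) = R_i - r_j$ is again nonnegative and is the largest value of $g$. Case 2 is unchanged. ∎

## REFERENCES

CHOW, Y. S., AND H. ROBBINS. 1961. A Martingale System Theorem and Applications. *Proc. Fourth Berkeley Symp. Math. Statist. Prob.* **1,** 93–104.

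DAVID, I. 1995. A Sequential Assignment Match Process With General Renewal Arrival Times. *Prob. in Eng. and Inf. Sci.* **9,** 475–492.

DAVID, I., AND U. YECHIALI. 1995. One-Attribute Sequential Assignment Match Processes in Discrete Time. *Opns. Res.* **43,** 879–884.

DERMAN, C., G. J. LIEBERMAN AND S. M. ROSS. 1972. A Sequential Stochastic Assignment Problem. *Mgmt. Sci.* **18,** 349–355.

RIGHTER, R. 1987. The Stochastic Sequential Assignment Problem With Random Deadlines. *Prob. in Eng. and Inf. Sci.* **1,** 189–202.

ROSS, S. M. 1983. *Introduction to Stochastic Dynamic Programming.* Academic Press, New York.
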